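# Minimax Rates for Time-Varying Matrix Factor Models with Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long matrix time series, such as bilateral trade flows, often combine drifting loadings with trending factors. We ask how accurately the row loading space can then be estimated from $T$ observations of size $p\times q$. The loadings have bounded second derivatives, the noise is Gaussian and weakly correlated, and $T^{1/12}\le q\le T^2$. The $k\times r$ factor matrix contains a Gaussian random walk in a linear space $\mathcal L$ of matrices with no common left or right null vector. With $N=qT^2$, the usual bias–variance calculation suggests an average squared error of order $N^{-4/5}$. We show that the best rate depends on how the matrices in $\mathcal L$ lose rank. We give a lower bound, and an estimator that does not use $\mathcal L$ and meets the bound up to logarithms under a regularity condition. For unrestricted trends the minimax rate is exactly $N^{-4/5}$, $N^{-3/4}$ or $N^{-16/25}$, according as $k<r$, $k=r$ or $k>r$. When the factors may be cointegrated, every rational number in $[16/25,4/5]$ is the exact minimax exponent of some model. For unrestricted trends and $(k,r)\ne(1,1)$, local principal component analysis is polynomially suboptimal.

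## 1 Introduction

Sequences of matrices, such as monthly flows between exporters and importers, are commonly summarized by the matrix factor model of Wang, Liu and Chen (2019); see also Chen and Fan (2023). Over several decades the loadings are unlikely to stay fixed. Chen, Chen, Bolivar and Chen (2024), henceforth CCBC, let them vary smoothly, as Motta, Hafner and von Sachs (2011) and Su and Wang (2017) had done for vector data. Theorem 1 of CCBC gives the squared error $p^{-2}+(qT\ell)^{-1}+\ell^4$ for the row loadings estimated by local principal component analysis (PCA) with bandwidth $\ell$. The last two terms balance at $(qT)^{-4/5}$.

That theory is for mixing factors, whereas CCBC point out that the factors in their trade application are nonstationary. With constant loadings, unit roots are helpful (Bai, 2004). For matrix data, Chen, Giannerini, Goracci and Trapani (2025) reduce the $T^{-2}$ term of the squared loading error to $1/N$, where $N=qT^2$. Jiang, Li and Gao (2026) also treat unit roots with constant loadings. One might therefore expect stochastic trends to improve the rate of CCBC to $N^{-4/5}$.

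The closest earlier work gives a reason for caution. In cointegrating regression with smooth coefficients, Phillips, Li and Gao (2017) found that the kernel-weighted design matrix is asymptotically singular. Directions orthogonal to the current level of the regressors carry little information. Li, Phillips and Gao (2020) extend the analysis to cointegrated regressors. These papers study particular kernel estimators with observed vector regressors, and the level of a vector has rank one. The level of a matrix factor may have full rank at most dates and lose it on a random set, whose shape depends on the cointegrating relations.

In this paper we work out the effect of this loss of rank on the minimax risk. We assume Hölder loadings of order $\beta\ge2$, Gaussian trends in every row and column combination of the factors, weakly correlated Gaussian noise, and $T^{1/12}\le q\le T^2$. We bound the risk from above and below by one explicit function of the smallest singular value of the trend. For $\beta=2$ and unrestricted $k\times r$ trends, the exponents of $1/N$ are as follows.

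| | $k<r$ | $k=r$ | $k>r$ |
|---|---|---|---|
| Minimax exponent | $4/5$ | $3/4$ | $16/25$ |
| Exponent of local PCA is at most | $3/4$ | $1/2$ (if $k\ge2$) | $1/3$ |

The expected exponent thus fails for square factor matrices, the shape that CCBC select for their data. With cointegrated factors there is no finite list of cases: every rational number between $16/25$ and $4/5$ occurs. A single estimator attains all of these rates without knowing the cointegrating relations.

Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the assumptions and the general bounds. Section 5 evaluates the bounds and compares them with local PCA. Section 6 concludes, and the Appendix contains the proofs.

## 2 Time-Varying Matrix Factor Models with Trending Factors

For $t\in[T]$ and $u_t=t/T$, we observe the $p\times q$ matrices
$$
Y_t=R(u_t)F_tC(u_t)^\top+E_t,\qquad F_t=\sum_{i\le t}\xi_i+F_t^0. \tag{2.1}
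$$
The factor dimensions $k<p$ and $r\le q$ are fixed and known. As in CCBC, the loadings $R(\cdot)$ and $C(\cdot)$ are nonrandom. The $\xi_i$ are independent copies of a centered Gaussian $k\times r$ matrix $\xi$, and $F_t^0$ is a transitory component.

We call the support $\mathcal L\subset\mathbb R^{k\times r}$ of $\xi$ the *trend space*. If $F_t^0$ is stationary, then $\mathcal L^\perp$ is the space of cointegrating relations among the factors. The trends are *unrestricted* if $\mathcal L=\mathbb R^{k\times r}$.

Put $U=R/\sqrt p$, $V=C/\sqrt q$ and $X_t=Y_t/\sqrt{pqT}$. A subscript $t$ on a function denotes its value at $u_t$. Then
$$
X_t=U_t(B_t+B_t^0)V_t^\top+\mathcal E_t,\qquad B_t^0=F_t^0/\sqrt T,\quad \mathcal E_t=E_t/\sqrt{pqT}. \tag{2.2}
$$
Here $B_t=T^{-1/2}\sum_{i\le t}\xi_i$. We interpolate it by independent Brownian bridges to obtain a Brownian motion $B(u)$ in $\mathcal L$.

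Let $P_t$ be the projection onto the column space of $R(u_t)$, and let $\|\cdot\|$ be the operator norm. The risk of an estimator is
$$
\mathbb E\,\frac1T\sum_{t=1}^T\|\widehat P_t-P_t\|^2,
$$
the mean-square version of the criterion in the simulations of CCBC. Results for the column loadings follow by transposition.

As an example, take two export hubs, two import hubs and two common trends $z_0,z_1$, arranged as
$$
\begin{pmatrix}z_0&-z_1\\ z_1&z_0\end{pmatrix},\qquad
\begin{pmatrix}z_0&0\\0&z_1\end{pmatrix},\qquad
\begin{pmatrix}-z_1&0\\ z_0&z_1\end{pmatrix}. \tag{2.3}
$$
The three models have the same dimensions and the same cointegration rank. In each, the trend is almost surely invertible at every date. Yet for $\beta=2$, under the assumptions of Section 4, their minimax exponents are $4/5$, $3/4$ and $69/100$.

## 3 Estimation

Fix the smoothness $\beta\ge2$, let $b=\lceil\beta\rceil-1$, and define
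$$
N=qT^2,\quad \kappa=\frac{2\beta}{2\beta+1},\quad h=N^{-1/(2\beta+1)},\quad H=h^\kappa,\quad s_\ell=(N\ell^{2\beta+1})^{-1/2}.
$$
For a matrix $x$, let $\sigma_j(x)^2$ be the $j$th largest eigenvalue of $xx^\top$. Write $\varphi(v)=(1,v,\dots,v^b)^\top$. Let $\mathcal N$ be the set of powers of two in $[Th,TH]$, and let $m=\max\mathcal N$. Let $K$ be the smallest power of two exceeding $16k$.

To estimate $P_{t_0}$, let $\tau$ be the date in $[m,T-m]$ nearest to $t_0$.

**Step 1 (pilot).** Put $n_1=\lfloor\sqrt m/2\rfloor$ and form the differences
$$
X_j'=X_{\tau-m+1+jn_1}-X_{\tau-m+1+(j-1)n_1},\qquad j\in[n_1].
$$
Let $W$ hold the $k$ leading orthonormal eigenvectors of $\sum_jX_j'X_j'^\top$, and let $Z$ hold the $r$ leading ones of $\sum_jX_j'^\top X_j'$. For $\tau<t\le\tau+m$, set $y_t=X_tZ$ and $x_t=W^\top y_t$.

**Step 2 (levels).** Call $n\in\mathcal N$ *accepted* if $\sigma_k(x_t)\ge s_{n/T}$ for at least $n/(2K)$ of the dates $\tau<t\le\tau+n$. If $t_0=\tau$ and some $n$ is accepted, take the smallest such $n$. On its dates, fit a matrix polynomial of degree $b$ in $(t-\tau)/n$ to the matrices $y_tx_t^+$, where $x_t^+$ is the pseudoinverse. Use least squares with weights
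$$
\omega_t=\min\{1,\sigma_k(x_t)/s_{n/T}\}^2 ,
$$
and let $\widehat G$ be the intercept.

**Step 3 (increments).** In all other cases, cut the dates after $\tau$ into $J=\lfloor m/n_0\rfloor$ blocks of length $n_0=(b+2)\lceil Th\rceil$. Split each block into $b+2$ equal runs. For any sequence, let $\Delta_j$ denote the $(b+1)$th difference of its run averages in block $j$. With $\tilde x_t=\varphi((t-\tau)/m)\otimes x_t$, put
$$
\widehat\Xi\in\arg\min_\Xi\sum_{j=1}^J\|\Delta_jy-\Xi\,\Delta_j\tilde x\|_F^2,\qquad
\widehat G=\widehat\Xi\,\{\varphi((t_0-\tau)/m)\otimes I_k\}.
$$

In either case, $\widehat P_{t_0}$ projects onto the $k$ leading left singular vectors of $\widehat G$.

Step 2 widens the window where the factor matrix is nearly singular, in the spirit of regression with a degenerate design (Gaïffas, 2005). Inverting $x_t$ before smoothing keeps the bias in strong directions from contaminating weak ones. When the level is too close to singular, Step 3 filters it out and uses the short-run fluctuations. That filter combines pre-averaging (Jacod et al., 2009) with differencing out a smooth nuisance function (Yatchew, 1997).

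## 4 Theory

For a matrix function $f$, let $\|f\|_\beta$ be the larger of $\max_{j\le b}\sup_u\|f^{(j)}(u)\|$ and the $(\beta-b)$-Hölder seminorm of $f^{(b)}$. Fix $L\ge2$.

**Assumption 1 (Loading matrices).** $\|U\|_\beta\le L$ and $\|V\|_\beta\le L$. For all $u$, $\sigma_k(U(u))\ge1/L$ and $\sigma_r(V(u))\ge1/L$.

**Assumption 2 (Factors).** The law of the factor process does not depend on $(p,q,T)$. The matrices $\mathbb E\xi\xi^\top$ and $\mathbb E\xi^\top\xi$ are positive definite. Each $\xi_t$ is independent of $\{\xi_i,F_i^0:i<t\}$, and $\sup_t\mathbb E\|F_t^0\|^a<\infty$ for every $a\ge1$.

**Assumption 3 (Noise).** $\mathrm{vec}(E_t)=\sum_{j\ge0}\Psi_{t,j}\varepsilon_{t-j}$, with nonrandom $\Psi_{t,j}$ satisfying $\|\Psi_{t,j}\|\le Le^{-j/L}$. The $\varepsilon_t$ are i.i.d. $N(0,I_{pq})$ and independent of the factors.

**Assumption 4 (Dimensions).** $T^{1/12}\le q\le T^2$.

Assumption 1 makes the factors pervasive. The rank conditions in Assumption 2 are those of Chen et al. (2025). They say that $\mathcal L$ has no common left or right null vector, and they allow $\mathrm{vec}(\xi)$ to have a singular covariance. Assumption 3 permits heteroskedasticity and weak correlation in all three indices. Assumption 4 places no condition on $p$.

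Let $\mathfrak R$ be the minimax risk over the loadings and noise laws in Assumptions 1 and 3, for the given factor law. All statements are for large $T$. The constants in $\lesssim$ and $\asymp$ may depend on $k,r,\beta,L$ and the factor law, but not on $p,q,T$.

For $x\in\mathcal L$, define
$$
\bar\sigma_\ell(x)=\operatorname{median}\ \sigma_k(x+\sqrt\ell\,\xi),\qquad
g_\ell(x)=\frac1{\ell^{-2\beta}+N\ell\,\bar\sigma_\ell(x)^2}.
$$
Thus $\bar\sigma_\ell(x)$ is the typical $k$th singular value of the trend over a window of length $\ell$ that starts at $x$. With $\Lambda=\{2^{-j}:j\in\mathbb N\}\cap[h,H]$, put
$$
\psi(\ell)=\int_0^1\mathbb E\,g_\ell(B(u))\,du,\qquad \mathfrak S=\sum_{\ell\in\Lambda}\psi(\ell).
$$

**Theorem 1.** *Under Assumptions 1–4, the estimator of Section 3 has risk $\lesssim\mathfrak S$.*

For the converse, call $x\in\mathcal L$ of rank $j$ *regular* if $j=k$, or if $\sigma_{j+1}(y)\lesssim\sigma_k(y)$ for all $y\in\mathcal L$ near $x$. The regular points form an open set. It contains every point of rank at least $k-1$ and every point of maximal rank in $\mathcal L$.

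**Theorem 2.** *Let Assumptions 1–4 hold.*

*(i) For every compact set $\mathcal K$ of regular points, with a constant that also depends on $\mathcal K$,*
$$
\mathfrak R\gtrsim\max_{\ell\in\Lambda}\int_{\mathcal K}g_\ell(x)\,dx ,
$$
*where $dx$ is Lebesgue measure on $\mathcal L$.*

*(ii) If $\dim\mathcal L\ge2$ and every nonzero point of $\mathcal L$ is regular, then $\mathfrak S/(\log N)^3\lesssim\mathfrak R\lesssim\mathfrak S$.*

The proof of Theorem 2 uses i.i.d. noise and loadings whose rows are bounded and twice continuously differentiable. It also reveals the factors and the column loadings to the estimator. Wherever the two bounds agree, latent factors and correlated noise therefore cost nothing in the rate.

## 5 Minimax Exponents

In the following cases the bounds agree without logarithmic loss.

**Theorem 3.** *Under Assumptions 1–4, $N^{-\kappa}\lesssim\mathfrak R\lesssim N^{-\kappa^2}$. Moreover:*

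*(i) If $\mathbb P\{\sigma_k(\xi)\le\epsilon\}\lesssim\epsilon^\alpha$ for some $\alpha>2\kappa$, then $\mathfrak R\asymp N^{-\kappa}$. This includes unrestricted trends with $k<r$.*

*(ii) Suppose that $k=r$ and that $\mathcal L$ consists of all matrices, of all diagonal matrices, or, for even $k$, of all skew-symmetric matrices. Then $\mathfrak R\asymp N^{-(4\beta+1)/(4\beta+4)}$.*

*(iii) $\mathfrak R\asymp N^{-\kappa^2}$ if and only if $\mathcal L$ contains no matrix of rank $k$. This includes all models with $k>r$, and skew-symmetric trends with odd $k\ge3$.*

In case (ii) the rate is set by the dates near a zero of $\det B(u)$. Their expected share of the sample is only of order $N^{-1/(4\beta+4)}$, but they dominate the risk. If the rank is lost to higher order, other exponents appear.

**Theorem 4.** *For every rational $\alpha\in(0,2\kappa)$ there are $k$, $r$ and a trend space $\mathcal L$ satisfying the rank conditions of Assumption 2 such that, under Assumptions 1–4,*
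$$
\mathfrak R\asymp N^{-\kappa^2-\alpha/(4\beta+2)}.
$$
*For $\beta=2$, together with Theorem 3, every rational number in $[16/25,4/5]$ is a minimax exponent.*

The three spaces in (2.3) fall under Theorem 3(i), Theorem 3(ii) and Theorem 4 with $\alpha=1/2$, respectively. The estimator of Section 3 attains every exact rate in Theorems 3 and 4.

Local PCA, as defined in CCBC, takes the $k$ leading eigenvectors of a kernel average of $Y_tY_t^\top$. The kernel is a symmetric Lipschitz density on $[-1,1]$.

**Theorem 5.** *Let the trends be unrestricted and $F_t^0=0$. For any nonrandom bandwidths with $\ell\to0$ and $T\ell\to\infty$, the maximal risk of local PCA under Assumptions 1 and 3 is $\gtrsim N^{-3/4}$. It is $\gtrsim N^{-1/2}$ if $k=r\ge2$, and $\gtrsim N^{-1/3}$ if $k>r$.*

Theorem 5 concerns factors outside the assumptions of CCBC and does not contradict their results. For $k>r$, it shows that local PCA does not even keep the rate $(qT)^{-4/5}$, although the variance of the factors is now of order $T$.

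## 6 Conclusion

With smoothly moving loadings, the gain from stochastic trends is not determined by the number of trends. It depends on how the trend space meets the matrices of deficient rank. In the Gaussian model studied here, the resulting exponents are dense in an interval, and one estimator adapts to them.

We have taken $k$, $r$ and $\beta$ as known. For trend spaces with irregular nonzero points, other than those covered by Theorem 3, we have not shown that the two bounds agree.

## Appendix: Proofs

### A.1 Preliminaries

We write $O_*(a)$ for a random quantity whose norm is $\lesssim a$ in every $L^j$, with a constant depending on $j$. Such bounds multiply, by Hölder's inequality. An event is *negligible* if its probability is $O(T^{-a})$ for every $a$. The loss is at most one and $N\le T^4$, so negligible events do not affect our rates. The letter $c$ denotes small positive constants.

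Put $\delta=h/\sqrt H\in[h,\sqrt h]$. The definitions and Assumption 4 give
$$
H^{2\beta+1}=h^{2\beta}=\frac1{Nh},\qquad s_\ell^2\ge h\ \ (\ell\le H),\qquad \frac Hh\le N^{1/25}\le q,\qquad T\delta^2\ge TN^{-6/25}\ge T^{1/25}. \tag{A.1}
$$
Also $H$, $h/H$ and $1/(Th)$ are at most $T^{-c}$.

Let $f\not\equiv0$ be a nonnegative polynomial of degree at most $2k$ on $\mathcal L$. The inequality of Carbery and Wright (2001, Theorem 8), applied to a Gaussian measure, gives
$$
\mathbb P\{f(x+\sqrt\ell\,\xi)\le\epsilon\,\mathbb Ef(x+\sqrt\ell\,\xi)\}\lesssim\epsilon^{1/(2k)}, \tag{A.2}
$$
uniformly in $f$, $x$ and $\ell$. Equivalence of norms on polynomials of bounded degree gives, for $\lambda\ge1$,
$$
\mathbb Ef(x+\sqrt\ell\,\xi)\asymp\sup_{\|y-x\|\le\sqrt\ell}f(y)\gtrsim\lambda^{-2k}\sup_{\|y-x\|\le\lambda\sqrt\ell}f(y). \tag{A.3}
$$
Let $f_j(y)$ be the $j$th elementary symmetric function of the eigenvalues of $yy^\top$, with $f_0=1$. It is a polynomial of degree at most $2j$.

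**Lemma 1.** *Suppose that $\mathcal L$ contains a matrix of rank $k$.*

*(a) $\mathbb P\{\sigma_k(x+\sqrt\ell\,\xi)\le\epsilon\bar\sigma_\ell(x)\}\lesssim\epsilon^{1/(2k)}$.*

*(b) If $\lambda\ge1$, $\lambda^{-2}\le\ell'/\ell\le\lambda^2$ and $\|x'-x\|\le\lambda\sqrt\ell$, then $\bar\sigma_\ell(x)\lesssim\lambda^{4k}\bar\sigma_{\ell'}(x')$.*

*(c) Let $n=T\ell$ be a multiple of $K$. Given $B_\tau=x$, the probability that $\sigma_k(B_t)>s$ for fewer than $n/(2K)$ dates in $(\tau,\tau+n]$ is $\lesssim\min\{1,s/\bar\sigma_\ell(x)\}^4$.*

If $\mathcal L$ has no matrix of rank $k$, then $\bar\sigma_\ell\equiv0$, and (b) and (c) hold trivially.

*Proof.* At matrices of rank $k$ we have $f_k/f_{k-1}=(\sum_j\sigma_j^{-2})^{-1}\asymp\sigma_k^2$. Put $y=x+\sqrt\ell\,\xi$ and $\varpi^2=\mathbb Ef_k(y)/\mathbb Ef_{k-1}(y)$. Apply (A.2) and Markov's inequality to the numerator and the denominator. This gives
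$$
\mathbb P\{\sigma_k(y)\le\epsilon\varpi\}+\mathbb P\{\sigma_k(y)\ge\varpi/\epsilon\}\lesssim\epsilon^{1/(2k)}.
$$
Hence $\bar\sigma_\ell(x)\asymp\varpi$, and (a) follows.

For (b), consider the balls of radius $\sqrt\ell$ about $x$ and $\sqrt{\ell'}$ about $x'$. Each lies in the $2\lambda^2$-fold dilation of the other. By (A.3), each expectation in $\varpi^2$ changes by a factor $\lesssim\lambda^{4k}$ in either direction.

For (c), we may assume that $\epsilon=s/\bar\sigma_\ell(x)$ is small. Put $\lambda=\epsilon^{-1/(8k)}$. Split the dates into $n/K$ arithmetic progressions, each with $K$ terms and step $n/K$. On a given progression, $B_t$ leaves the ball of radius $\lambda\sqrt\ell$ about $x$ with probability $\lesssim\epsilon^4$.

At any point $x'$ of that ball, (b) gives $s\lesssim\sqrt\epsilon\,\bar\sigma_{\ell/K}(x')$. By (a), the next term then has $\sigma_k\le s$ with conditional probability $\lesssim\epsilon^{1/(4k)}$. So all $K$ terms have $\sigma_k\le s$ with probability $\lesssim\epsilon^4+\epsilon^{(K-1)/(4k)}\lesssim\epsilon^4$. The event in (c) requires this of more than half of the progressions, and Markov's inequality completes the proof. ∎

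Since $\bar\sigma_\ell(\lambda x)=\lambda\bar\sigma_{\ell/\lambda^2}(x)$, part (b) implies
$$
g_\ell(\lambda x)\lesssim\lambda^{8k}g_\ell(x)\quad(\lambda\ge1),\qquad g_\ell(\lambda x)\asymp g_{\ell'}(x)\quad(\lambda\asymp1,\ \ell\asymp\ell'). \tag{A.4}
$$

**Lemma 2.** *Let $\mathcal K$ be a compact set of regular points. There are $\ell_0>0$ and finitely many pairs $(f,\nu)$, where $f\ge0$ is a polynomial of degree at most $2k$ and $\nu:\mathcal L\to\mathbb R^k$ is Lipschitz, with $\|\nu\|\le1$ and $\|\nu(y)^\top y\|^2\lesssim f(y)$ on $\mathcal L$. For each $x\in\mathcal K$, one of these pairs satisfies*
$$
\|\nu(x)\|=1,\qquad \bar\sigma_\ell(x)^2\asymp\sup_{\|y-x\|\le\sqrt\ell}f(y)\quad(\ell\le\ell_0).
$$

*Proof.* Work on a small ball about a regular point $x_0$ of rank $j$. If $j=k$, take $f=1$ and a constant unit vector $\nu$. Otherwise take $f=f_{j+1}$, so that $f\asymp\sigma_{j+1}^2\asymp\sigma_k^2$ on the ball. Project a fixed left null vector of $x_0$ onto the eigenspace of the $k-j$ smallest eigenvalues of $yy^\top$, and normalize. The spectral gap makes the resulting $\nu(y)$ smooth, and $\|\nu(y)^\top y\|\le\sigma_{j+1}(y)$.

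In both cases, multiply $\nu$ by a cutoff that is supported in the ball and equals one on the ball of half the radius. Let $x$ lie in the smaller ball and let $\ell$ be small. By (A.2) and Markov's inequality, with probability above $1/2$ the point $x+\sqrt\ell\,\xi$ lies in the larger ball and $f$ there is comparable to its mean. (If $f\equiv0$, the latter is automatic.) With (A.3), this proves the claim about the median. Compactness finishes the proof. ∎

### A.2 Proof of Theorem 1

**The pilot.** Both $B_t^0$ and $\|\mathcal E_t\|_F$ are $O_*(T^{-1/2})$. By (A.1), the event
$$
\Omega=\{\max_t(\|B_t^0\|+\|\mathcal E_t\|)\le\delta\}
$$
has a negligible complement. By (2.2), with independent copies $\xi_j'$ of $\xi$,
$$
\sqrt{T/n_1}\,X_j'=U_\tau\xi_j'V_\tau^\top+O_*\big(H+\sqrt{n_1/T}+n_1^{-1/2}\big).
$$
Hence
$$
Tn_1^{-2}\sum_jX_j'X_j'^\top=U_\tau\,\mathbb E[\xi V_\tau^\top V_\tau\xi^\top]\,U_\tau^\top+O_*(T^{-c}).
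$$
The leading term has rank $k$ and its $k$th eigenvalue is $\gtrsim1$. So $\|WW^\top-P_\tau\|=O_*(T^{-c})$ by the Davis–Kahan theorem. The same argument applies to $Z$.

Put $A(u)=W^\top U(u)$ and $D(u)=V(u)^\top Z$. Let $\mathcal A$ be the event that both have smallest singular value at least $1/(2L)$ for all $|u-u_\tau|\le m/T$. This event depends only on the pilot, and its complement is negligible. We work on $\mathcal A$ from now on.

The function $G=UA^{-1}$ has bounded Hölder norm on that interval, and
$$
y_t=G_tx_t+e_t,\qquad x_t=x_t^0+\eta_t,
$$
where
$$
x_t^0=A_t(B_t+B_t^0)D_t,\qquad \eta_t=W^\top\mathcal E_tZ,\qquad e_t=(I-G_tW^\top)\mathcal E_tZ.
$$
Let $\rho$ be $G$ minus its Taylor polynomial of degree $b$ at $u_\tau$. Then $\|\rho\|_\beta\lesssim1$ and $\|\rho(u)\|\lesssim|u-u_\tau|^\beta$. Since $W^\top G=I_k$, we have $\sigma_k(G)\ge1$. Therefore
$$
\|\widehat P_{t_0}-P_{t_0}\|=\|(I-\widehat P_{t_0})P_{t_0}\|\le\|(I-\widehat P_{t_0})G_{t_0}\|\le\|\widehat G-G_{t_0}\|.
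$$

**A bound for the noise.** Let $M_t$ and $M_t'$, for $\tau<t\le\tau+m$, be matrices that are functions of the factors and the pilot. Conditionally on the factors,
$$
\Big\|\sum_tM_t\mathcal E_tZM_t'\Big\|_F\le O_*\big(\sqrt{T/N}\big)\Big(\sum_t\|M_t\|^2\|M_t'\|^2\Big)^{1/2}. \tag{A.5}
$$
To see this, split $\mathcal E_t$ according to whether the innovations are dated up to $\tau-m/2$ or later. The earlier part is $O_*(e^{-m/(2L)})$ in Frobenius norm, and Cauchy–Schwarz handles its contribution.

The later part is independent of the factors and the pilot. It is Gaussian, and its joint covariance over all dates is $\lesssim(pqT)^{-1}I$. Its contribution therefore has conditional second moment
$$
\lesssim\frac1{pqT}\sum_t\|M_t\|_F^2\|ZM_t'\|_F^2\le\frac r{qT}\sum_t\|M_t\|^2\|M_t'\|^2.
$$
Higher moments follow from Gaussianity.

**The error of Step 2.** Fix $n\in\mathcal N$, and write $\ell=n/T$, $s=s_\ell$ and $\varphi_t=\varphi((t-\tau)/n)$. Define $\Phi(x)=\min\{1,\sigma_k(x)/s\}^2x^+$. Then $\|\Phi\|\le1/s$.

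The map $\Phi$ is also Lipschitz with constant $5/s^2$. For matrices of equal rank, $\|x^+-x'^+\|\le3\|x^+\|\|x'^+\|\|x-x'\|$ (Wedin, 1973). Suppose that $0<\sigma_k(x)\le\sigma_k(x')$, with weights $\omega$ and $\omega'$. Then
$$
\omega\|x^+-x'^+\|\le3\|x-x'\|/s^2,\qquad |\omega-\omega'|\,\|x'^+\|\le2\|x-x'\|/s^2.
$$
If $\sigma_k(x)=0$, use $\|\Phi(x')\|\le\sigma_k(x')/s^2$ instead.

By the Remez inequality, a polynomial of degree at most $b$ with a unit coefficient vector is below $c$ in modulus only on at most $b$ subintervals of $[0,1]$, of total length at most $1/(8K)$. If $n$ is accepted, at least $n/(4K)$ dates with $\omega_t=1$ lie outside them. Hence $n^{-1}\sum_t\omega_t\varphi_t\varphi_t^\top\succeq cI$.

Since $\omega_ty_tx_t^+=\omega_tG_t+e_t\Phi(x_t)$, the error of the fit is then $\lesssim S_n$, where
$$
S_n=\Big\|\frac1n\sum_t\varphi_t^\top\otimes\{\omega_t\rho_t+e_t\Phi(x_t)\}\Big\|.
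$$
Write $\Phi(x_t)=\Phi(x_t^0)+O(\|\eta_t\|/s^2)$. Apply (A.5) to the sum containing $\Phi(x_t^0)$, and to each $e_t$ and $\eta_t$. Conditionally on the factors,
$$
S_n=O_*\Big(\ell^\beta+\frac1{s\sqrt{N\ell}}+\frac T{Ns^2}\Big)=O_*(\ell^\beta). \tag{A.6}
$$
The last step uses $T^2\ell^{2\beta+2}\le T^2H^{2\beta+2}=H/(qh)\le1$.

**The error of Step 3.** Here $\varphi_t=\varphi((t-\tau)/m)$. All bounds are on $\mathcal A\cap\Omega$ and conditional on $B_\tau$. Put $\chi=1+\|B_\tau\|$, and let $t_j$ be the date preceding block $j$. Note that $J\asymp H/h$. Define
$$
\zeta_j=\Delta_j\{\varphi\otimes A(B-B_{t_j})D\},\qquad \gamma_j=\Delta_j\{\rho AB_{t_j}D\}.
$$
The filter $\Delta_j$ annihilates polynomials of degree $b$, and its weights are $O(1/n_0)$. So $\zeta_j=O_*(\sqrt h)$ and $\gamma_j=O_*(\chi h^\beta)$. By (A.5), $\Delta_je=O_*((Nh)^{-1/2})=O_*(h^\beta)$.

Since $\Delta_j\varphi=0$ and $A,D$ are Lipschitz, $\Delta_j\{\varphi\otimes AB_{t_j}D\}=O_*(\chi h)$. Let $\Xi$ hold the Taylor coefficients of $G$ in the basis $\varphi$. Using the bound $\delta$ for $B_t^0$ and $\eta_t$, we obtain
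$$
\Delta_j\tilde x=\zeta_j+O_*(\chi\delta),\qquad \Delta_jy-\Xi\Delta_j\tilde x=\gamma_j+\Delta_je+O_*(H^\beta\sqrt h).
$$

Given the pilot and the trend up to $t_j$, the matrix $\gamma_j$ is known and $\zeta_j$ has mean zero. Burkholder's inequality in Hilbert space gives $\sum_j\gamma_j\zeta_j^\top=O_*(\chi\sqrt J\,h^{\beta+1/2})$. By (A.5), the same bound holds for $\sum_j(\Delta_je)\zeta_j^\top$. Hence, by (A.1),
$$
\sum_j(\Delta_jy-\Xi\Delta_j\tilde x)(\Delta_j\tilde x)^\top
=\chi^2\,O_*\big(\sqrt J\,h^{\beta+1/2}+Jh^\beta\delta+JH^\beta h\big)=O_*(\chi^2H^{\beta+1}).
$$

For the design matrix, observe that
$$
\Delta_j\tilde x=\varphi_{t_j}\otimes A_\tau(\Delta_jB)D_\tau+O_*(\chi\sqrt h\,T^{-c}).
$$
The $\Delta_jB$ are independent copies of $\sqrt v\,\xi$, and summation by parts shows that $v\asymp h$. We have $\mathbb E[A_\tau\xi D_\tau D_\tau^\top\xi^\top A_\tau^\top\mid W,Z]\succeq cI$ by Assumption 2, and $J^{-1}\sum_j\varphi_{t_j}\varphi_{t_j}^\top\succeq cI$. Thus $H^{-1}\sum_j\Delta_j\tilde x(\Delta_j\tilde x)^\top$ is within $O_*(\chi^2T^{-c})$ of a matrix $\succeq cI$. Outside a negligible event, Step 3 therefore gives
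$$
\|\widehat G-G_{t_0}\|=O_*(\chi^2H^\beta). \tag{A.7}
$$

**Combining the steps.** The dates with $t_0\ne\tau$ form a share $\lesssim H$ of the sample. By (A.7) they contribute $\lesssim H^{2\beta+1}=h^{2\beta}$ to the risk.

Now let $t_0=\tau$. On $\mathcal A\cap\Omega$,
$$
\sigma_k(x_t)\ge(2L)^{-2}\{\sigma_k(B_t)-\delta\}-\delta,\qquad\delta\le s_\ell .
$$
So if $n=T\ell$ is not accepted, the event $\mathcal B_n$ of Lemma 1(c) occurs with $s=(8L^2+1)s_\ell$. This event depends only on the trend, and
$$
\ell^{2\beta}\,\mathbb P(\mathcal B_n\mid B_\tau)^{1/2}\lesssim g_\ell(B_\tau).
$$
If Step 2 uses $n$, then either $n=\min\mathcal N$ or $\mathcal B_{n/2}$ occurs. If Step 3 is used, then $\mathcal B_m$ occurs. Apply (A.6) in the first case, and (A.7) with the conditional Cauchy–Schwarz inequality in the second. This yields
$$
\mathbb E\|\widehat P_\tau-P_\tau\|^2\lesssim h^{2\beta}+\sum_{n\in\mathcal N}\mathbb E\,\chi^4g_{n/T}(B_\tau).
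$$

The density of $B_\tau$ times $(1+\|x\|)^4$ is bounded by a constant times the density of $2B_\tau$. By (A.4) and Brownian scaling, each term of the sum is therefore $\lesssim\mathbb Eg_\ell(B(u))$, for any $u\in[u_{\tau-1},u_\tau]$ and the $\ell\in\Lambda$ nearest to $n/T$. Averaging over $\tau$ bounds the risk by a multiple of $h^{2\beta}+\mathfrak S$. Finally, $\psi(\min\Lambda)\gtrsim h^{2\beta}$, because $\bar\sigma_\ell(x)\lesssim1+\|x\|$. ∎

### A.3 Proof of Theorem 2

**Reduction to one row.** Take i.i.d. standard normal noise and a constant $V$ with orthonormal columns. Put $p_0=\max(k,\lfloor p/2\rfloor)$ and $p_1=p-p_0\asymp p$. Let
$$
U(u)=\begin{pmatrix}U_0\\ \Theta(u)/\sqrt{p_1}\end{pmatrix},
$$
where $U_0$ is a fixed $p_0\times k$ matrix with orthonormal columns. The rows $\theta_i(u)^\top$ of $\Theta(u)$ satisfy $\|\theta_i\|_\beta\le1$, so Assumption 1 holds. Taking discrete cosine vectors for $U_0$ and $V$ makes the rows of $R$ and $C$ bounded.

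For two values $\Theta$ and $\Theta'$, the matrix $M=(-\Theta'U_0^\top/\sqrt{p_1},\ I)$ annihilates $U'$. Hence $(\Theta-\Theta')/\sqrt{p_1}=M(P-P')U$, and
$$
p_1^{-1}\|\Theta-\Theta'\|_F^2\lesssim\|P-P'\|^2.
$$
Replacing $\widehat P_{t_0}$ by the nearest projection of this form at most doubles its error. It therefore suffices to give the rows independent priors and to bound the Bayes risk for one row $\theta(u_{t_0})$, uniformly over $u_{t_0}\in[1/3,2/3]$.

Reveal $B(\cdot)$ and $(B_t^0)$. The data on this row reduce to $\theta(u_t)^\top(B_t+B_t^0)$ plus independent normal noise of variance $p_1/(pqT)\asymp T/N$.

Consider a prior $\theta=\sum_\iota a_\iota\vartheta_\iota\phi_\iota$, with fixed scalar functions $\phi_\iota$ and amplitudes $a_\iota$. The coordinates of the $\vartheta_\iota\in\mathbb R^k$ are independent, with density $\cos^2(\pi v/2)$ on $[-1,1]$. For any $v=\sum_\iota v_\iota\phi_\iota$ whose coefficients $v_\iota\in\mathbb R^k$ depend on the revealed factors,
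$$
\mathbb E\big[\|\widehat\theta-\theta(u_{t_0})\|^2\,\big|\,B,B^0\big]\gtrsim
\frac{\|v(u_{t_0})\|^2}{\sum_\iota\|v_\iota\|^2/a_\iota^2+\frac NT\sum_t\|v(u_t)^\top(B_t+B_t^0)\|^2}. \tag{A.8}
$$
This is the van Trees inequality (Gill and Levit, 1995) in the direction $(v_\iota/a_\iota)$. Indeed, integration by parts shows that the estimation error times the joint score in that direction has mean $v(u_{t_0})$. The variance of the score is comparable to the denominator, and Cauchy–Schwarz gives (A.8).

**The prior.** Fix $\ell=2^{-j_0}\in\Lambda$, and let $2^{-j_1}=\min\Lambda\asymp h$. Let $\phi$ be the cardinal B-spline supported on $[0,b+3]$, which is of class $C^{b+1}$. Put $\phi_{j,i}(u)=\phi(2^ju-i)$. We use the standard identities
$$
\sum_i\phi_{j,i}=1,\qquad \phi_{j-1,i}=\sum_{i'}\mu_{i'-2i}\,\phi_{j,i'},\qquad \sum_i\mu_{i'-2i}=1,
$$
where $(\mu_i)$ is nonnegative and finitely supported.

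The prior uses all $\phi_{j,i}$ with $j_0\le j\le j_1$ whose support meets $[0,1]$. The amplitudes are
$$
a_{j_0}=c\,\ell^\beta,\qquad a_j=c\,2^{-j\beta}\,2^{-(j_1-j)/2}\quad(j_0<j\le j_1).
$$
Then $\|\theta\|_\beta\lesssim\sum_ja_j2^{j\beta}\lesssim c$, so $\|\theta\|_\beta\le1$ for small $c$. The prior does not depend on the factors. Its fine scales allow the direction $v$ to follow the near-null direction of the trend.

**The direction.** Choose $\phi_*=\phi_{j_0,i}$ with $\phi_*(u_{t_0})\ge1/(b+3)$, and let $u_-$ be the left end of its support. Condition on $B(u_-)=x\in\mathcal K$, and take the pair $(f,\nu)$ that Lemma 2 assigns to $x$. Put
$$
w(u)=\phi_*(u)\{\nu(B(u))-\nu(x)\},\qquad Q_jw=\sum_iw(i2^{-j})\phi_{j,i},\qquad v=\phi_*\,\nu(x)+Q_{j_1}w.
$$
Then $\|v\|\le3$, and $v$ is supported on an interval of length $\lesssim\ell$ that starts at $u_-$.

On the support of $\phi_*$ we have $\nu(B(u))-\nu(x)=O_*(\sqrt\ell)$. Also $|\phi_*(u)-\phi_*(u')|\lesssim\min(1,|u-u'|/\ell)$. Since $\nu$ is Lipschitz,
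$$
w(u)=O_*(\sqrt\ell),\qquad w(u)-w(u')=O_*(|u-u'|^{1/2}).
$$
It follows that
$$
v(u)=\phi_*(u)\,\nu(B(u))+O_*(\sqrt h). \tag{A.9}
$$

Expand $Q_{j_1}w=Q_{j_0}w+\sum_{j>j_0}(Q_jw-Q_{j-1}w)$. The coefficient of $\phi_{j,i'}$ in the $j$th difference is
$$
\sum_i\mu_{i'-2i}\{w(i'2^{-j})-w(i2^{1-j})\}=O_*(2^{-j/2}),
$$
and only $O(\ell2^j)$ of these coefficients can be nonzero. At level $j_0$, $v$ has $O(1)$ bounded coefficients. The first sum in the denominator of (A.8) thus has conditional mean
$$
\lesssim\ell^{-2\beta}+\ell\sum_{j\le j_1}2^{2j\beta}2^{j_1-j}\lesssim\ell^{-2\beta}+\ell h^{-2\beta}.
$$

For the second sum, Lemma 2 and (A.3) give $\mathbb E\|\nu(B(u))^\top B(u)\|^2\lesssim\bar\sigma_\ell(x)^2$ on the support of $\phi_*$. By (A.9), $\frac NT\sum_t\|v(u_t)^\top B_t\|^2$ has conditional mean $\lesssim N\ell\{\bar\sigma_\ell(x)^2+h\}$. Outside a negligible event, $\max_t\|B_t^0\|\le\sqrt h$, so the transitory component adds $O(N\ell h)$.

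Outside that event, the denominator of (A.8) is therefore $\lesssim\mathcal I$, where
$$
\mathcal I=\sum_\iota\frac{\|v_\iota\|^2}{a_\iota^2}+\frac NT\sum_t\|v(u_t)^\top B_t\|^2+N\ell h\ \ge1 .
$$
Since $\ell\le H$, we have $N\ell h=\ell h^{-2\beta}\le\ell^{-2\beta}$. Hence $\mathbb E[\mathcal I\mid x]\lesssim1/g_\ell(x)$. By (A.9), $\mathbb E[\|v(u_{t_0})\|\mid x]\gtrsim1$. Cauchy–Schwarz now gives
$$
\mathbb E\big[\|v(u_{t_0})\|^2/\mathcal I\,\big|\,x\big]\gtrsim g_\ell(x).
$$
The density of $B(u_-)$ is bounded below on $\mathcal K$, so integration over $x$ proves (i). The negligible event is harmless, because the ratio is at most $9$ and $g_\ell\gtrsim1/N$ on $\mathcal K$.

**Part (ii).** Give $\mathcal L$ the Euclidean norm $|\cdot|$ in which $\xi$ is standard, and let $\mathcal K=\{1\le|x|\le2\}$. For $|x|=1$, $\ell\in\Lambda$ and $\ell'\ge\ell$, we have $\bar\sigma_{\ell'}(x)\gtrsim\bar\sigma_\ell(x)$. For $\ell'\le\ell_0$ this follows from Lemma 2. For $\ell'>\ell_0$, Lemma 1(b) gives $\bar\sigma_{\ell'}(x)\gtrsim\bar\sigma_{\ell'}(0)\gtrsim1$, unless $\bar\sigma$ vanishes identically.

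Thus $\bar\sigma_\ell(\lambda x)\gtrsim\lambda\bar\sigma_\ell(x)$ for $\lambda\le1$. Combining this with (A.4), $g_\ell\le1$ and $g_\ell(x)\gtrsim1/N$, we get
$$
g_\ell(\lambda x)\lesssim\{\min(N,\lambda^{-2})+\lambda^{8k}\}\,g_\ell(x)\qquad(\lambda>0).
$$
The direction of $B(u)$ is uniform and independent of $|B(u)|$. In dimension at least two,
$$
\int_0^1\mathbb E\min(N,|B(u)|^{-2})\,du\lesssim(\log N)^2.
$$
Using (A.4) once more, $\psi(\ell)\lesssim(\log N)^2\int_{\mathcal K}g_\ell$. Since $|\Lambda|\lesssim\log N$, part (i) and Theorem 1 give the claim. ∎

### A.4 Proofs of Theorems 3 and 4

Suppose that $\mathbb P\{\sigma_k(\xi)\le\epsilon\}\lesssim\epsilon^\alpha$ with $0<\alpha<2$. By the definition of the median,
$$
\int_0^1\mathbb P\{\bar\sigma_\ell(B(u))\le\epsilon\}\,du\le2\int_0^1\mathbb P\{\sigma_k(B(u+\ell))\le\epsilon\}\,du\lesssim\epsilon^\alpha. \tag{A.10}
$$
Since $g_\ell\le\ell^{2\beta}\min(1,s_\ell^2/\bar\sigma_\ell^2)$, this gives $\psi(\ell)\lesssim\ell^{2\beta}s_\ell^\alpha$. The sum of this bound over $\Lambda$ is geometric, with $s_h=1$ and $s_H=\sqrt h$. Therefore
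$$
\mathfrak S\lesssim h^{2\beta}=N^{-\kappa}\quad(\alpha>2\kappa),\qquad
\mathfrak S\lesssim H^{2\beta}h^{\alpha/2}=N^{-\kappa^2-\alpha/(4\beta+2)}\quad(\alpha<2\kappa). \tag{A.11}
$$

*Proof of Theorem 3.* The general upper bound follows from $g_\ell\le\ell^{2\beta}$. For the general lower bound, apply Theorem 2(i) with $\ell\asymp h$ to a ball of points of maximal rank.

(i) We may lower $\alpha$ into $(2\kappa,2)$ and use (A.11). For unrestricted trends with $k<r$, we use the row-distance argument of Sankar, Spielman and Teng (2006). If $\sigma_k(\xi)\le\epsilon$, some row is within $\sqrt k\,\epsilon$ of the span of the others. That span has codimension at least two, and the row is conditionally a nondegenerate Gaussian vector. So the probability is $\lesssim\epsilon^2$.

(ii) The determinant, or the Pfaffian in the skew-symmetric case, is affine in each free entry $y_{ij}$ of $y\in\mathcal L$. Up to sign, the nonzero entries of $y^{-1}$ are its logarithmic derivatives. Each therefore has the form $\pm1/(y_{ij}-a)$, where $a$ depends only on the other free entries. Conditioning on those entries gives $\mathbb P\{\sigma_k(x+\xi)\le\epsilon\}\lesssim\epsilon$, uniformly in $x\in\mathcal L$.

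Thus (A.10) holds with $\alpha=1$, and $\bar\sigma_\ell\gtrsim\sqrt\ell$ by scaling. It follows that $\int_0^1\mathbb E\bar\sigma_\ell(B(u))^{-2}du\lesssim\ell^{-1/2}$, and
$$
\psi(\ell)\lesssim\min\{N^{-1/2}\ell^{\beta-1/2},\ N^{-1}\ell^{-3/2}\}.
$$
The two bounds meet at $\ell_*=N^{-1/(2\beta+2)}\in[h,H]$. Hence $\mathfrak S\lesssim\ell_*^{2\beta+1/2}$, which is the stated rate.

For the lower bound, take a point of rank $k-1$. In the skew-symmetric case take a point of rank $k-2$, which is regular because the singular values come in pairs. Near this point the singular matrices form a smooth hypersurface. Within a small fixed ball, its $\sqrt{\ell_*}$-neighborhood has volume $\gtrsim\sqrt{\ell_*}$. On that neighborhood, for $\ell\asymp\ell_*$, we have $\bar\sigma_\ell^2\lesssim\ell_*$ and so $g_\ell\gtrsim\ell_*^{2\beta}$. Apply Theorem 2(i).

(iii) If $\mathcal L$ has no matrix of rank $k$, then $g_\ell=\ell^{2\beta}$. Apply Theorem 2(i) with $\ell\asymp H$ to a ball of points of maximal rank. Otherwise Lemma 1(a) allows $\alpha=1/(2k)$ in (A.11), and the risk is polynomially smaller than $N^{-\kappa^2}$. ∎

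*Proof of Theorem 4.* The construction follows the classical idea of encoding polynomials by matrices of linear forms; see Valiant (1979).

Write $\alpha=a/d$ with integers $a\ge1$ and $d\ge2$. Let $z=(z_0,z')\in\mathbb R^{1+a}$. Index the rows by the monomials $\mu$ of degree $d-1$ in $z$. Let $k$ be their number, and let $\mathbf e[\mu]$ be the corresponding basis vectors. Let $x(z)$ have two groups of columns:
$$
z_i\,\mathbf e[\mu'z_j]-z_j\,\mathbf e[\mu'z_i]\quad(0\le i<j\le a,\ \deg\mu'=d-2),\qquad\quad z_i\,\mathbf e[z_i^{d-1}]\quad(1\le i\le a).
$$

Suppose that $z_i\ne0$. A left null vector of the first group is then determined by its coordinate at $z_i^{d-1}$. So the left null space of that group is the line spanned by $(\mu(z))_\mu$. Consequently $x(z)$ has rank at least $k-1$ for all $z\ne0$.

Let $|z|=1$. Write a unit vector as $w=\lambda w_0+w_1$, where $w_0$ is the normalized vector $(\mu(z))_\mu$ and $w_1\perp w_0$. By compactness, the first group gives $\|w^\top x(z)\|\gtrsim\|w_1\|$. The second group gives $\|w_0^\top x(z)\|\asymp|z'|^d$, and hence $|\lambda||z'|^d\lesssim\|w^\top x(z)\|+\|w_1\|$. By homogeneity,
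$$
\sigma_k(x(z))\asymp|z'|^d/|z|^{d-1}. \tag{A.12}
$$

Keep a maximal set of columns that are linearly independent as functions of $z$. This changes the singular values by bounded factors. Let $\mathcal L$ be the resulting space. It has no common right null vector. It has no common left null vector either, since it contains matrices of rank $k$. All its nonzero points are regular.

Dominate the law of $z$ by an isotropic Gaussian and use polar coordinates. Then (A.12) gives $\mathbb P\{\sigma_k(\xi)\le\epsilon\}\lesssim\epsilon^{a/d}\,\mathbb E|z|^{-a/d}\lesssim\epsilon^\alpha$. The upper bound follows from (A.11).

For the lower bound, take $\mathcal K=\{1\le z_0\le2,\ |z'|\le1\}$ and $\ell\asymp H$. On the subset $|z'|\le h^{1/(2d)}$, (A.12) gives $\bar\sigma_\ell^2\lesssim h+H^d\lesssim h$. By (A.1), $g_\ell\gtrsim H^{2\beta}$ there. This subset has volume $\asymp h^{\alpha/2}$, so Theorem 2(i) gives $\mathfrak R\gtrsim H^{2\beta}h^{\alpha/2}$. ∎

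### A.5 Proof of Theorem 5

For the three claims, set $(\varsigma^2,\mathfrak p)$ equal to $(1,1)$, $(\ell,\sqrt\ell)$ and $(\ell,1)$, respectively. We show that the maximal risk is
$$
\gtrsim\mathfrak p\Big(\frac1{N\ell\varsigma^2}+\frac{\ell^3}{\varsigma^4}\Big). \tag{A.13}
$$
Minimizing over $\ell$ then gives $N^{-3/4}$, $N^{-1/2}$ and $N^{-1/3}$.

Fix $u_{t_0}\in[1/3,2/3]$. Let $w_t$ be the kernel weights, normalized to sum to one, and put $d_t=u_t-u_{t_0}$. By symmetry, $\sum_tw_td_t=0$. Define
$$
\bar B=\sum_tw_tB_t,\qquad Q=\sum_tw_td_tB_t.
$$
The event $\{\|\bar B\|\le2,\ \|\mathbf e_1^\top\bar B\|\ge1,\ \sigma_k(\bar B)\le2\varsigma\}$ has probability $\gtrsim\mathfrak p$. For the second claim, this follows by taking a neighborhood of the singular matrices near $\mathrm{diag}(3/2,\dots,3/2,0)$.

Condition on a value of $\bar B$ in this event. Let $a=\mathbf e_1$ for the first claim. Otherwise let $a$ be a unit eigenvector of $\bar B\bar B^\top$ for its smallest eigenvalue. Then $\|a^\top\bar B\|\le2\varsigma$ and $\|a^\top\bar B\bar B^\top\|\le4\varsigma^2$.

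The variance of $\bar B$ is of order one, and that of $Q$ is of order $\ell^3$. Within the window, the covariances of $\bar B$ with $B_t-\bar B$ and with $Q$ are $O(\ell)$ and $O(\ell^2)$. So, conditionally, $B_t-\bar B=O_*(\sqrt\ell)$, and $Q$ is Gaussian with covariance $\succeq c\ell^3I$.

**Variance.** Use the submodel of Section A.3 with constant rows $\theta=c\vartheta$. Local PCA sees only the dates in the window. Apply (A.8) to those dates with $v\equiv a$. The denominator has conditional mean $\lesssim1+N\ell\varsigma^2\lesssim N\ell\varsigma^2$. Jensen's inequality gives the first term of (A.13).

**Bias.** Use the same submodel with $E_t=0$ and $\theta_i(u)=u\,\mathbf e_1$ for every $i$. The columns of the data lie in a fixed space of dimension $k+1$. In it, $X_tV$ has coordinates $\binom{B_t}{u_t\mathbf e_1^\top B_t}$, and the true loading space has normal vector $(-u_{t_0}\mathbf e_1,1)$. The scatter matrix has rank at least $k$ almost surely. The estimated space is therefore normal to an eigenvector for its smallest eigenvalue $\lambda$ in these coordinates.

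Testing with the true normal vector gives $\lambda\le\sum_tw_td_t^2\|B_t\|^2=O_*(\ell^2)$. If $\|\widehat P_{t_0}-P_{t_0}\|\le c$, the eigenvector can be scaled to $(v-u_{t_0}\mathbf e_1,1)$ with $\|v\|\lesssim\|\widehat P_{t_0}-P_{t_0}\|$. The first $k$ eigenvector equations read
$$
\sum_tw_tB_tB_t^\top(v+d_t\mathbf e_1)=\lambda(v-u_{t_0}\mathbf e_1).
$$
Multiply by $a^\top$ and expand $B_t$ about $\bar B$. This gives
$$
|a^\top(Q\bar B^\top+\bar BQ^\top)\mathbf e_1|\le O_*(\varsigma^2)\,\|v\|+O_*(\ell^2).
$$
The left side is the modulus of the inner product of $Q$ with $a\mathbf e_1^\top\bar B+\mathbf e_1a^\top\bar B$, a matrix of norm at least $1/2$. It therefore exceeds $c\ell^{3/2}$ with conditional probability at least $3/4$. Hence $\|\widehat P_{t_0}-P_{t_0}\|\gtrsim\ell^{3/2}/\varsigma^2$ with conditional probability at least $1/2$. This gives the second term of (A.13). ∎
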